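\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Sharp Lipschitz Constants for the Approximate Constrained Fermat-Torricelli-Weber Problem: a Dichotomy in the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract} The constrained Fermat-Torricelli-Weber point in a real Hilbert space is known to depend continuously on non-collinear anchors. We determine how much stability is gained by allowing a relative error $\eps$ in the objective. Fix $m\ge2$ positive weights and a Hilbert space of dimension at least two. Let $\Lambda_w(\eps)$ be the best Lipschitz constant of a $(1+\eps)$-approximate solution mapping, with respect to the largest displacement of an anchor, in the worst case over closed convex constraint sets. If some of the anchors carry exactly half of the total weight, then $\Lambda_w(\eps)\sim(2\varphi^5\eps)^{-1/2}$ as $\eps\to0$, where $\varphi$ is the golden ratio. For all other weights, $\Lambda_w(\eps)\sim c(w)\eps^{-1/4}$ with an explicit $c(w)>0$. Section two gives the lower bounds, by planar examples in which the constraint is a line. Section three constructs mappings that match them asymptotically, for every closed convex constraint and in every dimension.

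\medskip
\noindent{\bf Key Words} Fermat-Weber problem in Hilbert spaces $\cdot$ Closed convex constraint $\cdot$ Solution stability $\cdot$ Lipschitz selection $\cdot$ Mobile facility location
\end{quote}

\section{Introduction and Preliminary}

The problem of minimizing a sum of distances to given points goes back to Fermat and Torricelli, and its weighted form to Weber; its history is told by Beck and Sabach \cite{BS}. Nguyen \cite{N} studied the constrained version
\[
v(a)=\min\Big\{f_a(x)=\sum_{i=1}^m w_i\|x-a_i\|\ \Big|\ x\in C\Big\}.\tag{FTW}
\]
Here $C$ is a nonempty closed convex subset of a real Hilbert space $H$, the anchors are $a=(a_1,\dots,a_m)\in H^m$, and the weights are positive. We normalize $\sum_iw_i=1$. It is proved in \cite{N} that the solution $M(a)$ is unique and continuous on the set $\Delta$ of non-collinear configurations. The present paper asks how far this stability theorem can be improved.

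For $C=\mathbb R^n$, quantitative stability has been studied under the name of mobile facility location \cite{BBKS1,D}. The exact solution can move arbitrarily faster than the anchors, so one looks for approximate solutions of bounded speed. Bereg et al.\ \cite{BBKS2} analysed the trade-off between speed and accuracy for the minimax objective. For the sum of distances in the plane, Durocher and Kirkpatrick \cite{DK} introduced the projection median, whose approximation factor and Lipschitz constant are both at most $4/\pi$. Basu, Bhattacharya and Talukdar \cite{BBT} extended it to $\mathbb R^n$. The accuracy of these mappings is fixed. More recently, Hai et al.\ \cite{HLNY} proved Lipschitz estimates for the optimal value of multi-source Weber problems, and Bonnet-Weill et al.\ \cite{BTZ} obtained H\"older estimates for quadratically regularized medians. We know of no earlier work that finds how the best Lipschitz constant depends on the weights, or its leading coefficient for any nontrivial choice of them.

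Throughout, $m\ge2$, $\dim H\ge2$, $0<\eps\le1$ and $\|a-b\|_\infty=\max_i\|a_i-b_i\|$. Put
\[
K_\eps(a)=\{x\in C\mid f_a(x)\le(1+\eps)v(a)\},
\]
and let $K_0(a)$ be the solution set.

\begin{Definition}\rm
An \emph{$\eps$-solution mapping} is a mapping $S:H^m\to C$ with $S(a)\in K_\eps(a)$ for all $a$. We write $\Lambda_w(\eps;C)$ for the infimum of the Lipschitz constants of such mappings with respect to $\|\cdot\|_\infty$, and $\Lambda_w(\eps)=\sup_C\Lambda_w(\eps;C)$.
\end{Definition}

Let $w(I)=\sum_{i\in I}w_i$. We call $w$ \emph{balanced} if $w(I)=1/2$ for some $I$, and \emph{unbalanced} otherwise. A \emph{splitting} is a partition $\{1,\dots,m\}=I\cup\{j\}\cup J$ with $\alpha=w(I)<1/2$ and $\beta=w(J)<1/2$; one of $I,J$ may be empty. Unbalanced weights have a splitting: take for $j$ the first index at which the partial sums exceed $1/2$. For such weights define $c(w)>0$ by
\begin{align}
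F(\alpha,\beta)&=\max_{p,q>0,\ p+q<1}\ \frac{(1-p-q)^2\big(\frac{\alpha}{1-q}+\frac{\beta}{1-p}\big)}{\sqrt{8(2-p-q)\big(\frac1p+\frac1q\big)}},\label{F}\\
c(w)^2&=\max_{\text{splittings}}\ \frac{F(\alpha,\beta)}{\sqrt{(1-2\alpha)(1-2\beta)}}.\label{c}
\end{align}
The maximum in \eqref{F} exists because the quotient tends to zero at the boundary of the triangle. With $\varphi=(1+\sqrt5)/2$, our main result, Theorem \ref{main}, says that for fixed $w$ and $\eps\to0$,
\begin{equation}\label{law}
\Lambda_w(\eps)\sim
\begin{cases}
(2\varphi^5)^{-1/2}\,\eps^{-1/2}&\text{if $w$ is balanced},\\
c(w)\,\eps^{-1/4}&\text{if $w$ is unbalanced}.
\end{cases}
\end{equation}
For equal weights the exponent is thus decided by the parity of $m$. The right side is $0.2123\ldots\,\eps^{-1/2}$ for even $m$ and $0.2074\ldots\sqrt{m-1}\,\eps^{-1/4}$ for odd $m$. The worst case over $C$ is an essential part of the statement: if $C=H$ and $w_1\ge1/2$, then $a\mapsto a_1$ is exact and $1$-Lipschitz.

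The proof compares $\Lambda_w$ with the obstruction produced by two configurations,
\begin{equation}\label{lam}
\lambda_w(\eps)=\sup_C\ \sup_{a\ne b}\frac{\dist(K_\eps(a),K_\eps(b))}{\|a-b\|_\infty}\ \le\ \Lambda_w(\eps),
\end{equation}
where $\dist$ is the infimum of the distances between points of the two sets. For a family of intervals, pairs determine the best Lipschitz selection, by McShane's formula \cite{Mc}. For general convex sets they do not; see Fefferman and Shvartsman \cite{FS}. We show that pairs are asymptotically sufficient for (FTW). The other classical tools that we use are Huber's smoothing of the norm \cite{Hu} and Moreau's proximal regularization \cite{Mo}.

\begin{Remark}\label{basic}\rm
The following standard facts are used freely; for (a) and (c) see \cite{BC}.
\begin{enumerate}[(a)]
\item A continuous coercive convex function attains its minimum on $C$. If it is differentiable, its gradient $g$ at a minimizer $x$ satisfies $\ip g{x'-x}\ge0$ for all $x'\in C$.
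\item We have $|f_a(x)-f_b(x)|\le\|a-b\|_\infty$, so $v$ is $1$-Lipschitz. Since $f_a(x)$ is convex in $(x,a)$, the function $v$ is convex. Also $\|x-y\|\le f_a(x)+f_a(y)$, so the closed convex set $K_\eps(a)$ has diameter at most $4v(a)$.
\item The projection $\Pi$ onto the closed unit ball satisfies $\|\Pi x-\Pi y\|^2\le\ip{\Pi x-\Pi y}{x-y}$.
\item Put $\lip S(a)=\limsup_{b\to a}\|S(b)-S(a)\|/\|b-a\|_\infty$. If $\lip S\le L$ at every point of $H^m$, then $S$ is $L$-Lipschitz.
\end{enumerate}
\end{Remark}

\section{Analysis}

\subsection{The extremal examples}

\begin{Lemma}\label{lower}
If $w$ is balanced, then $\liminf_{\eps\to0}\eps^{1/2}\lambda_w(\eps)\ge(2\varphi^5)^{-1/2}$. If $w$ is unbalanced, then $\liminf_{\eps\to0}\eps^{1/4}\lambda_w(\eps)\ge c(w)$.
\end{Lemma}

\pf Use orthonormal coordinates in a plane of $H$, and let $e=(1,0)$ and $C=\mathbb Re$. For disjoint index sets $I,J$ of weights $\alpha,\beta$, put
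\begin{equation}\label{ex}
a_i=(0,0),\ b_i=(0,\eta)\quad(i\in I),\qquad a_i=(1,\eta),\ b_i=(1,0)\quad(i\in J).
\end{equation}
A remaining anchor will have the same position in $a$ and $b$. Fix $p,q>0$ with $d=1-p-q>0$. Suppose that the numbers
\[
A=\frac{f_a(pe)-(1+\eps)f_a(0)}p,\qquad B=\frac{f_b((1-q)e)-(1+\eps)f_b(e)}q
\]
are positive. By convexity, $K_\eps(a)\subset(-\infty,p]e$ and $K_\eps(b)\subset[1-q,\infty)e$. Hence $\lambda_w(\eps)\ge d/\eta$. To compute $A$ and $B$ we use
\[
\frac{\sqrt{(1-p)^2+\eta^2}-\sqrt{1+\eta^2}}p=-1+\frac{\eta^2}{2(1-p)}+O(\eta^4).
\]

In the balanced case take $\alpha=\beta=1/2$, $p=q$ and $\eta^2=E\eps$. Then
\[
\frac A\eps=\frac B\eps\to\frac{E}{4(1-p)}-\frac1{2p},
\]
and the limit is positive if $E>2(1+d)/(1-d)$. Therefore
\[
\liminf_{\eps\to0}\eps\lambda_w(\eps)^2\ge\frac{d^2(1-d)}{2(1+d)}.
\]
For $d=1/\varphi$ the right side is $1/(2\varphi^5)$.

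In the unbalanced case take a splitting and $p,q$ that attain the maxima in \eqref{c} and \eqref{F}. Put
\[
g=\sqrt{w_j^2-(\alpha-\beta)^2}=\sqrt{(1-2\alpha)(1-2\beta)}>0.
\]
For constants $E,V>0$ and $T\in\mathbb R$, and for small $\eps$, define
\[
\eta^2=E\sqrt\eps,\quad w_jr=\frac V{\sqrt\eps},\quad w_j\tau=\beta-\alpha+T\sqrt\eps,\quad a_j=b_j=r\big(-\tau,\sqrt{1-\tau^2}\big).
\]
For $0\le x\le1$ we have $\|xe-a_j\|=r+\tau x+(1-\tau^2)x^2/(2r)+O(r^{-2})$. Consequently
\begin{align*}
\frac A{\sqrt\eps}&\to\frac{\beta E}{2(1-p)}+T+\frac{g^2p}{2V}-\frac Vp,\\
\frac B{\sqrt\eps}&\to\frac{\alpha E}{2(1-q)}-T-\frac{g^2(2-q)}{2V}-\frac Vq.
\end{align*}
Some $T$ makes both limits positive as soon as their sum is positive, that is, when
\[
\frac E2\Big(\frac\alpha{1-q}+\frac\beta{1-p}\Big)>V\Big(\frac1p+\frac1q\Big)+\frac{g^2(2-p-q)}{2V}.
\]
For the best $V$ the right side is $g\sqrt{2(2-p-q)(1/p+1/q)}$. So $d^2/E$ can be taken arbitrarily close to $F(\alpha,\beta)/g=c(w)^2$. Since $\sqrt\eps\,(d/\eta)^2=d^2/E$, the lemma follows.\eop

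\subsection{The distance between two sets of approximate solutions}

We now show that no pair of configurations is asymptotically worse. Let $C,a,b$ be arbitrary, with $\eta=\|a-b\|_\infty>0$ and $\dist(K_\eps(a),K_\eps(b))>2\eta$. After a translation and a dilation, $0\in K_0(a)$ and $e\in K_0(b)$ for a unit vector $e$. The segment $[0,1]e$ lies in $C$. It meets $K_\eps(a)$ in a segment $[0,p]e$ and $K_\eps(b)$ in a segment $[1-q,1]e$. Put
\[
d=1-p-q,\qquad L=d/\eta,\qquad\kappa=\sqrt{1-L^{-2}}.
\]
Then $d\ge\dist(K_\eps(a),K_\eps(b))$, so it suffices to bound $L$. We have $L>2$ and $\eta\le1/L$.

From $1\le f_a(0)+f_a(e)\le v(a)+v(b)+\eta$ and $|v(a)-v(b)|\le\eta$ we get
\begin{equation}\label{vlow}
v(a),\,v(b)\ge\tfrac12-\eta>0.
\end{equation}
Hence $p,q>0$, $f_a(pe)=(1+\eps)v(a)$ and $f_b((1-q)e)=(1+\eps)v(b)$. The slopes
\[
\sigma_i=\frac{\|pe-a_i\|-\|a_i\|}p,\qquad\sigma_i'=\frac{\|e-b_i\|-\|(1-q)e-b_i\|}q
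\]
lie in $[-1,1]$ and satisfy
\begin{equation}\label{slopes}
\sum_iw_i\sigma_i=\frac{\eps v(a)}p,\qquad\sum_iw_i\sigma_i'=-\frac{\eps v(b)}q.
\end{equation}

These slopes are elliptic coordinates of the anchors. Fix $i$ and omit it from $\sigma_i,\sigma'_i$. Let $t=\ip{a_i}e$, let $h$ be the distance from $a_i$ to $\mathbb Re$, and let $R\ge p/2$ be the mean of the distances from $a_i$ to $0$ and $pe$. Define $t',h',R'$ in the same way from $b_i$ and the points $(1-q)e$, $e$. Subtracting squared distances gives
\begin{equation}\label{ell}
\begin{aligned}
t&=\tfrac p2-R\sigma,& h^2&=(R^2-\tfrac{p^2}4)(1-\sigma^2),\\
t'&=1-\tfrac q2-R'\sigma',\qquad& h'^2&=(R'^2-\tfrac{q^2}4)(1-\sigma'^2).
\end{aligned}
\end{equation}
The points $(t,h)$ and $(t',h')$ of the Euclidean plane are at distance at most $\eta$.

\begin{Lemma}\label{one}
If $\sigma_i>\sigma_i'$, then one of the following holds:
\begin{enumerate}[i)]
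\item $\sigma_i,\sigma_i'\ge\kappa$ and $\sigma_i-\sigma_i'\le\eta^2/(2\kappa(1-q))$;
\item $\sigma_i,\sigma_i'\le-\kappa$ and $\sigma_i-\sigma_i'\le\eta^2/(2\kappa(1-p))$.
\end{enumerate}
\end{Lemma}

\pf If $\sigma\ge0\ge\sigma'$, then $t'-t\ge d>\eta$, which is impossible. The reflection $t\mapsto1-t$ exchanges $(a_i,p,\sigma)$ with $(b_i,q,-\sigma')$. So it is enough to prove i) when $\sigma>\sigma'>0$. We shall use twice the inequality
\begin{equation}\label{rcs}
XY-X'Y'\ge\sqrt{(X^2-X'^2)(Y^2-Y'^2)}\qquad(X\ge X'\ge0,\ Y\ge Y'\ge0).
\end{equation}

Let $s=\sqrt{1-\sigma^2}$ and $s'=\sqrt{1-\sigma'^2}$, so that $s<s'$. Consider the unit vector
\[
(n,k)=\frac{\big(s'R',\ \sigma'\sqrt{R'^2-q^2/4}\big)}{N},\qquad N=\sqrt{R'^2-\sigma'^2q^2/4}.
\]
Then $n\ge s'$. Put $P=\sqrt{n^2-s^2}$ and $P'=\sqrt{n^2-s'^2}=s'\sigma'q/(2N)$, so that $n\ge P\ge P'$. Substitution in \eqref{ell} gives
\[
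nt'+kh'=n(1-\tfrac q2)-\tfrac q2P'.
\]
Since $n^2\sigma^2-k^2s^2=P^2$, inequality \eqref{rcs} gives
\[
nt+kh=\tfrac{np}2-\Big(n\sigma R-ks\sqrt{R^2-p^2/4}\Big)\le\tfrac{np}2-\tfrac p2P.
\]
Subtracting, we obtain
\[
\eta\ge n\big(1-\tfrac p2-\tfrac q2\big)+\tfrac p2P-\tfrac q2P'.
\]
The right side is at least $nd$. Thus $s'\le n\le1/L$, which means $\sigma'\ge\kappa$. The right side is also at least $(1-\frac q2)P-\frac q2P'$. By \eqref{rcs},
\[
\eta^2\ge(1-q)(P^2-P'^2)=(1-q)(\sigma^2-\sigma'^2)\ge2\kappa(1-q)(\sigma-\sigma').
\]
This proves i).\eop

Let $I$ and $J$ be the sets of indices with $\sigma_i>\sigma_i'$ that fall under i) and ii), respectively. By \eqref{slopes},
\begin{equation}\label{master}
\frac{\eps v(a)}p+\frac{\eps v(b)}q+\sum_{i\notin I\cup J}w_i(\sigma_i'-\sigma_i)\le\frac{\eta^2}{2\kappa}\Big(\frac{w(I)}{1-q}+\frac{w(J)}{1-p}\Big),
\end{equation}
and every term on the left is nonnegative. For $\tau\in[-1,1]^m$ we write
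\[
g(\tau)=\sum_iw_i\sqrt{1-\tau_i^2}.
\]
If $w$ is unbalanced, then $g(\tau)$ and $\sum_iw_i\tau_i$ cannot both vanish.

\begin{Theorem}\label{pairs}
For all weights and all $\eps\in(0,1]$,
\begin{equation}\label{univ}
\lambda_w(\eps)\le(2\varphi^5\eps)^{-1/2}+2.
\end{equation}
If $w$ is unbalanced, then $\eps^{1/4}\lambda_w(\eps)\to c(w)$ as $\eps\to0$.
\end{Theorem}

\pf By \eqref{slopes}, $\kappa w(I)-(1-w(I))\le\sum_iw_i\sigma_i'<0$. So $w(I)\le1/(1+\kappa)$, and the same holds for $w(J)$. Since $(1-p)(1-q)=d+pq$ and $pq\le(1-d)^2/4$,
\[
\frac{\frac1{1-p}+\frac1{1-q}}{\frac1p+\frac1q}=\frac{1+d}{1-d}\cdot\frac{pq}{d+pq}\le\frac{1-d}{1+d}.
\]
Now \eqref{vlow} and \eqref{master} give
\[
\eps L^2\Big(1-\frac2L\Big)\kappa(1+\kappa)\le\frac{d^2(1-d)}{1+d}\le\varphi^{-5},
\]
the maximum in $d$ being attained where $d^2+d=1$. As $\kappa(1+\kappa)\ge2(1-L^{-2})$, the left side is at least $2\eps(L-2)^2$. This proves \eqref{univ}.

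Let $w$ be unbalanced. In view of Lemma \ref{lower}, it suffices to take a sequence of instances as above with $\eps\to0$ and $L\to\infty$, and to show that $\limsup\sqrt\eps L^2\le c(w)^2$ along a subsequence. We may assume that $I,J$ are constant and that $\sigma_i\to\tau_i$ for every $i$. Note that $\eta\to0$ and $\kappa\to1$.

By Lemma \ref{one}, $\sigma_i-\sigma_i'\le\eta^2/(2\kappa d)\le1/(2\kappa L^2)\to0$. The weighted sum of these differences is positive, so each of them tends to zero. Thus $\sigma_i'\to\tau_i$, and \eqref{slopes} gives $\sum_iw_i\tau_i=0$. Moreover $\tau_i=1$ on $I$ and $\tau_i=-1$ on $J$.

We claim that, with $r_i=\|a_i\|$,
\begin{equation}\label{far}
\sigma_i'-\sigma_i\ge(1-o(1))\frac{(1+d)(1-\tau_i^2)}{2r_i}\qquad\text{whenever }|\tau_i|<1.
\end{equation}
First, the height $h$ in \eqref{ell} stays away from zero. Otherwise $h,h'\to0$ along a subsequence, so that $R-p/2\to0$ and $R'-q/2\to0$. Then
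\[
t'-t=1-p\,\frac{1-\tau_i}2-q\,\frac{1+\tau_i}2+o(1)\ge\frac{1-|\tau_i|}2+o(1),
\]
contrary to $\eta\to0$. Next, on $[0,1]$ the function $x\mapsto\|xe-a_i\|$ has second derivative at least $h^2/(r_i+1)^3$. Its first derivative differs from that of $x\mapsto\|xe-b_i\|$ by at most $2\eta/h$. The numbers $\sigma_i$ and $\sigma'_i$ are the averages of these first derivatives over $[0,p]$ and $[1-q,1]$, and the midpoints of the two intervals are $(1+d)/2$ apart. Hence
\[
\sigma_i'-\sigma_i\ge\frac{(1+d)h^2}{2(r_i+1)^3}-\frac{2\eta}h.
\]
The left side tends to zero, so $r_i\to\infty$. As $|R-r_i|\le1/2$, formula \eqref{ell} gives $h^2/r_i^2\to1-\tau_i^2$. In particular $\eta/h=o(1/r_i)$, and \eqref{far} follows.

Since $\sum_iw_ir_i=v(a)$, the Cauchy-Schwarz inequality yields
\[
\sum_{i:\,|\tau_i|<1}\frac{w_i(1-\tau_i^2)}{r_i}\ge\frac{g(\tau)^2}{v(a)}.
\]
Also $v(b)/v(a)\to1$ by \eqref{vlow}. Up to a factor $1-o(1)$, the left side of \eqref{master} is therefore at least
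\[
\eps v(a)\Big(\frac1p+\frac1q\Big)+\frac{(1+d)g(\tau)^2}{2v(a)}\ge g(\tau)\sqrt{2\eps(1+d)\Big(\frac1p+\frac1q\Big)}.
\]
Substituting $\eta=d/L$ in \eqref{master}, we find
\[
\limsup\sqrt\eps L^2\le F(w(I),w(J))/g(\tau).
\]

Finally, consider the polytope of all $\tau'\in[-1,1]^m$ such that $\sum_iw_i\tau'_i=0$, $\tau'_i=1$ on $I$, and $\tau_i'=-1$ on $J$. It contains $\tau$, and the concave function $g$ is minimized on it at a vertex $\tau^*$. A vertex has at most one coordinate in $(-1,1)$. It has exactly one, say $\tau_j^*$, because $w$ is unbalanced. The sets $\{\tau_i^*=1\}$ and $\{\tau_i^*=-1\}$ then define a splitting with
\[
\alpha\ge w(I),\qquad\beta\ge w(J),\qquad g(\tau)^2\ge g(\tau^*)^2=(1-2\alpha)(1-2\beta).
\]
As $F$ is nondecreasing in each variable, $F(w(I),w(J))/g(\tau)\le c(w)^2$.\eop

\subsection{Stability of the exact solution for unbalanced weights}

Let $U=\{a\in H^m\mid v(a)>0\}$. This set is open, and its complement consists of the configurations $(x,\dots,x)$ with $x\in C$.

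\begin{Lemma}\label{growth}
Let $w$ be unbalanced. For $a\in U$, the problem (FTW) has a unique solution $M(a)$, and $M$ is continuous on $U$. There is a constant $\Gamma$, depending only on $w$, such that:
\begin{enumerate}[i)]
\item $\|x-M(a)\|^2\le\Gamma v(a)\big(f_a(x)-v(a)\big)$ for all $x\in K_1(a)$;
\item if $r=\min_i\|M(a)-a_i\|>0$, then $\lip M(a)\le\sqrt{\Gamma v(a)/r}$.
\end{enumerate}
\end{Lemma}

\pf By compactness, there is $\gamma>0$ with $|\sum_iw_i\tau_i|+g(\tau)^2\ge\gamma$ on $[-1,1]^m$. Write $v=v(a)$. Take $y\in K_0(a)$ and $x=y+\ell u\in K_1(a)$, where $\|u\|=1$ and $\ell>0$. Then $\ell\le3v$. On $[0,\ell]$ the function $G(s)=f_a(y+su)$ is convex, nondecreasing and at most $2v$. Except at finitely many $s$,
\[
G'=\sum_iw_i\tau_i,\qquad G''=\sum_i\frac{w_i(1-\tau_i^2)}{\|y+su-a_i\|}\ge\frac{g(\tau)^2}{2v},
\]
where $\tau_i$ is the cosine of the angle between $u$ and $y+su-a_i$. So $G'+2vG''\ge\gamma$. Integrating over $[0,s]$ and using that $G'$ is nonnegative and nondecreasing, we get $(s+2v)G'(s)\ge\gamma s$. Hence $G'(s)\ge\gamma s/(5v)$ and $f_a(x)-v\ge\gamma\ell^2/(10v)$. This proves uniqueness and i), with $\Gamma=10/\gamma$. Continuity follows from i) and $f_a(M(b))\le v(a)+2\|a-b\|_\infty$.

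For ii), let $\eta=\|a-b\|_\infty$. The inequality $\|x+u\|+\|x-u\|\le2\|x\|+\|u\|^2/\|x\|$ gives
\[
f_b(M(a))+f_{2a-b}(M(a))\le2v(a)+\eta^2/r.
\]
By convexity of $v$, the second term is at least $v(2a-b)\ge2v(a)-v(b)$. So $f_b(M(a))\le v(b)+\eta^2/r$. For small $\eta$, part i) applied to $b$ gives $\|M(a)-M(b)\|^2\le\Gamma v(b)\eta^2/r$.\eop

\section{Asymptotically optimal solution mappings}

\subsection{Description}

Fix $C$, $w$ and $\eps$, and write $K(a)=K_\eps(a)$ and $\lambda=\lambda_w(\eps)$. Near an anchor, $K(a)$ lies close to a ray issuing from that anchor. The direction of the ray can be chosen to vary slowly. What remains is the choice of a distance along the ray, which is a scalar problem.

For $0<\theta\le1$ and $t>0$ put
\[
\Psi_{\theta,t}(x)=\int_0^{\|x\|}\min\{1,s/t\}^\theta\,ds,\qquad\psi_{\theta,t}(x)=\nabla\Psi_{\theta,t}(x)=\min\Big\{1,\frac{\|x\|}t\Big\}^\theta\frac x{\|x\|},
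\]
with $\psi_{\theta,t}(0)=0$. The function $\Psi_{\theta,t}$ is convex, and
\begin{equation}\label{psi}
\|x\|-\theta t\le\Psi_{\theta,t}(x)\le\|x\|.
\end{equation}
For $\theta=1$ it is Huber's function, and $\psi_{1,t}(x)=\Pi(x/t)$.

\medskip
\noindent{\bf Construction.} The parameters are $\mu\in[\eps,1]$ and $\delta,\theta\in(0,1]$. Let $a\in U$.

\smallskip
\noindent{\bf Step 1} (directions). With $t=\mu v(a)$, choose a minimizer $x_a$ of $\sum_iw_i\Psi_{1,t}(x-a_i)$ on $C$, and put $\xi_i(a)=\psi_{1,t}(x_a-a_i)$.

\smallskip
\noindent{\bf Step 2} (distances). Put
\[
\rho_i(a)=\inf_{b\in H^m}\Big\{\sup_{x\in K(b)}\|x-b_i\|+(\lambda+1)\|a-b\|_\infty\Big\},\qquad z_i(a)=a_i+\rho_i(a)\xi_i(a).
\]

\noindent{\bf Step 3} (averaging). Form the convex combination $z(a)$ specified in the proof of Lemma \ref{glue1} or Lemma \ref{glue2} below.

\smallskip
\noindent{\bf Step 4} (correction). With $t=\delta v(a)$, let $S(a)$ be the unique minimizer on $C$ of
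\[
\sum_iw_i\Psi_{\theta,t}(x-a_i)+\frac\theta{2t}\|x-z(a)\|^2.
\]
Outside $U$, put $S(x,\dots,x)=x$.

\begin{Remark}\label{shift}\rm
A change of scale from $t$ to $t'$ can be absorbed by moving the anchors. Given $x$, put $\tilde a_i=a_i-(t'-t)\Pi((x-a_i)/t)$. Considering separately $\|x-a_i\|\le t$ and $\|x-a_i\|>t$, one checks that
\[
\psi_{\theta,t'}(x-\tilde a_i)=\psi_{\theta,t}(x-a_i),\qquad\|\tilde a_i-a_i\|\le|t'-t|.
\]
\end{Remark}

\subsection{The sharp Lipschitz constant}

In this subsection $a,b\in U$ unless stated otherwise, $\eta=\|a-b\|_\infty$ and $v=v(a)$. The deviation of $x$ from the $i$th ray is measured by the $2$-Lipschitz function
\[
D_i(x)=\big\|x-a_i-\|x-a_i\|\,\xi_i(a)\big\|.
\]

\begin{Lemma}\label{rays}
Steps 1 and 2 have the following properties.
\begin{enumerate}[i)]
\item $\big(\sum_iw_i\|\xi_i(b)-\xi_i(a)\|^2\big)^{1/2}\le2\eta/(\mu v(b))$.
\item For $x\in K(a)$, we have $\sum_iw_iD_i(x)\le3\sqrt\mu\,v$ and $w_iD_i(x)^2\le4\mu v\|x-a_i\|$.
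\item $\rho_i$ is $(\lambda+1)$-Lipschitz, and $\rho_i(a)$ lies in the closure of $\{\|x-a_i\|\mid x\in K(a)\}$.
\item $\dist(z_i(a),K(a))\le\sup_{K(a)}D_i$, and
\[
\|z_i(b)-z_i(a)\|\le(\lambda+2)\eta+\rho_i(a)\|\xi_i(b)-\xi_i(a)\|.
\]
\end{enumerate}
\end{Lemma}

\pf i) Apply Remark \ref{shift} with $x=x_a$, $t=\mu v(a)$ and $t'=\mu v(b)$. Then $u_i=b_i-\tilde a_i$ has norm at most $2\eta$. Write $\zeta_i=\xi_i(b)-\xi_i(a)$. Remark \ref{basic}(c) gives $t'\|\zeta_i\|^2\le\ip{\zeta_i}{x_b-x_a-u_i}$. The two optimality conditions give $\sum_iw_i\ip{\zeta_i}{x_b-x_a}\le0$. Hence $t'\sum_iw_i\|\zeta_i\|^2\le2\eta\sum_iw_i\|\zeta_i\|$, and i) follows from the Cauchy-Schwarz inequality.

ii) By optimality of $x_a$,
\[
\sum_iw_i\ip{\xi_i(a)}{x-a_i}\ge\sum_iw_i\ip{\xi_i(a)}{x_a-a_i}\ge f_a(x_a)-\mu v\ge(1-\mu)v.
\]
So the nonnegative numbers $E_i=\|x-a_i\|-\ip{\xi_i(a)}{x-a_i}$ satisfy $\sum_iw_iE_i\le(\eps+\mu)v\le2\mu v$. Since $\|\xi_i(a)\|\le1$, we have $D_i(x)^2\le2\|x-a_i\|E_i$. This gives the second bound. The first follows from the Cauchy-Schwarz inequality and $f_a(x)\le2v$.

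iii) The function $\rho_i$ is an infimum of nonnegative $(\lambda+1)$-Lipschitz functions. The choice $b=a$ gives $\rho_i(a)\le\sup_{x\in K(a)}\|x-a_i\|$. For any $b\in H^m$, $x\in K(a)$ and $x'\in K(b)$ we have $\|x-a_i\|\le\|x'-b_i\|+\|x-x'\|+\eta$. By \eqref{lam}, this implies $\rho_i(a)\ge\inf_{x\in K(a)}\|x-a_i\|$. The set in iii) is an interval because $K(a)$ is convex.

iv) Both assertions follow from iii) and $\|\xi_i\|\le1$.\eop

The mapping of Step 3 will have the form
\[
z=\sum_i\pi_iz_i,\qquad\pi_i=\chi_i\Big/\sum_k\chi_k,\qquad\chi_i\ge0.
\]
Then $\sum_i\lip\pi_i\le2\sum_i\lip\chi_i/\sum_i\chi_i$, and for any point $y$,
\begin{equation}\label{prod}
z(b)-z(a)=\sum_i\pi_i(a)\big(z_i(b)-z_i(a)\big)+\sum_i\big(\pi_i(b)-\pi_i(a)\big)\big(z_i(b)-y\big).
\end{equation}

\begin{Lemma}\label{glue1}
For arbitrary weights there is $z:U\to H$ such that, with absolute constants,
\[
\lip z(a)\le\lambda+O(\eps^{-1/4}),\qquad\dist(z(a),K(a))=O(\eps^{1/16})\,v(a).
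\]
\end{Lemma}

\pf Take $\mu=\eps^{1/4}$. Let $\bar a=\sum_iw_ia_i$ and $\chi_i(a)=w_i\,(3v(a)-\|a_i-\bar a\|)_+$. Since $\|x-\bar a\|\le f_a(x)$ for all $x$, we have $\sum_iw_i\|a_i-\bar a\|\le2v$. Hence $\sum_i\chi_i\ge v$ and $\pi_i\le3w_i$. Each $\chi_i$ is $5w_i$-Lipschitz, so $\sum_i\lip\pi_i\le10/v$.

For $b$ near $a$, only indices with $\|a_i-\bar a\|\le3v$ contribute to \eqref{prod}. For these, $\rho_i(a)\le5v$ and $\|z_i(a)-\bar a\|\le8v$. With $y=\bar a$, parts i) and iv) of Lemma \ref{rays} give
\[
\lip z(a)\le\lambda+2+30/\mu+80.
\]

To estimate the distance, let $N=\lceil\mu^{-1/4}\rceil$ and take any $x_0,\dots,x_N\in K(a)$. By Lemma \ref{rays} ii), some $i$ satisfies $\sum_kD_i(x_k)\le3(N+1)\sqrt\mu\,v$. The numbers $\|x_k-a_i\|$ lie in an interval of length $4v$, so two of them differ by at most $4v/N$. The corresponding points are at distance at most
\[
r=4v/N+3(N+1)\sqrt\mu\,v=O(\mu^{1/4})\,v.
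\]
Thus a maximal subset of $K(a)$ with mutual distances greater than $r$ has at most $N$ points, and every point of $K(a)$ is within $r$ of it. Applying Lemma \ref{rays} ii) to these points, we get
\[
\sum_iw_i\sup_{K(a)}D_i\le3N\sqrt\mu\,v+2r=O(\mu^{1/4})\,v.
\]
The distance to $K(a)$ is a convex function and $\pi_i\le3w_i$, so Lemma \ref{rays} iv) completes the proof.\eop

\begin{Lemma}\label{glue2}
If $w$ is unbalanced and $\eps$ is small in terms of $w$, there is $z:U\to H$ such that, with constants depending only on $w$,
\[
\lip z(a)\le\lambda+O(\eps^{-7/32}),\qquad\dist(z(a),K(a))=O(\eps^{17/32})\,v(a).
\]
\end{Lemma}

\pf Take $\mu=\eps^{5/8}$ and $s=s(a)=\eps^{7/16}v(a)$. We add the index $0$, with $z_0=M$, and put
\[
\chi_i=(2-\rho_i/s)_+\quad(1\le i\le m),\qquad\chi_0=\big(1-\max_{i\ge1}\chi_i\big)_+.
\]
Then $\sum_{i\ge0}\chi_i\ge1$ and $\sum_{i\ge0}\lip\pi_i=O((\lambda+1)/s)$. By Lemma \ref{growth} i), the diameter of $K(a)$ is $O(\sqrt\eps)\,v$, which is at most $s/2$ for small $\eps$. By Lemma \ref{rays} iii),
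\begin{equation}\label{rho}
\big|\,\|x-a_i\|-\rho_i(a)\big|\le s/2\qquad(x\in K(a),\ 1\le i\le m).
\end{equation}

For $b$ near $a$, an index $i\ge1$ contributes to \eqref{prod} only if $\rho_i(a)\le2s$. For such $i$, Lemma \ref{rays} and \eqref{rho} give
\begin{align*}
\lip z_i(a)&\le\lambda+2+O\big(s/(\mu v)\big)=\lambda+O(\eps^{-3/16}),\\
\dist(z_i(a),K(a))&=O(\sqrt{\mu vs})=O(\eps^{17/32})\,v.
\end{align*}
Since $z_0(a)\in K(a)$, the distance estimate for $z$ follows by convexity. We also see that $\|z_i(a)-M(a)\|=O(\sqrt\eps)\,v$ for every contributing index.

If $\pi_0(a)>0$, then $\rho_i(a)>s$ for all $i\ge1$. In that case \eqref{rho} and Lemma \ref{growth} ii) give $\lip z_0(a)=O(\sqrt{v/s})=O(\eps^{-7/32})$. Now use \eqref{prod} with $y=M(a)$, together with the continuity of all the $z_i$:
\[
\lip z(a)\le\lambda+O(\eps^{-7/32})+O\big((\lambda+1)\eps^{1/16}\big).
\]
By Theorem \ref{pairs}, the last term is $O(\eps^{-3/16})$.\eop

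\begin{Lemma}\label{repair}
Suppose that $\lip z\le L$ and $\dist(z(a),K(a))\le\delta v(a)$ on $U$, and that $\eps+2\theta\delta\le1$. Then Step 4 defines an $(\eps+2\theta\delta)$-solution mapping with Lipschitz constant at most $L+5+2/\sqrt\theta$.
\end{Lemma}

\pf Let $t=\delta v(a)$ and $x=S(a)$. Compare $x$ with the point of $K(a)$ nearest to $z(a)$. By \eqref{psi},
\[
f_a(x)\le(1+\eps)v+\theta t+\theta t/2\le(1+\eps+2\theta\delta)v.
\]
In particular $x\in K_1(a)$, and so $\|x-z(a)\|\le5v$.

Let $t'=\delta v(b)$, $\psi=\psi_{\theta,t'}$ and $y=S(b)-x$. Take $\tilde a_i$ from Remark \ref{shift} and put $\tilde z=x-(t'/t)(x-z(a))$. At $x$, the objective of Step 4 has the same gradient for the data $(\tilde a,\tilde z,t')$ as for $(a,z(a),t)$. The vectors $u_i=b_i-\tilde a_i$ and $\zeta=z(b)-\tilde z$ satisfy
\[
\|u_i\|\le2\eta,\qquad\|\zeta\|\le\|z(b)-z(a)\|+5\eta.
\]
Adding the optimality conditions at $S(a)$ and $S(b)$, we obtain
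\begin{equation}\label{vi}
\sum_iw_i\ip{\psi(x-\tilde a_i+y-u_i)-\psi(x-\tilde a_i)}y+\frac\theta{t'}\ip{y-\zeta}y\le0.
\end{equation}

Suppose that $\|y\|>2\eta/\sqrt\theta$, so that $y\ne u_i$. Along a nondegenerate segment, $\psi$ is absolutely continuous and has a self-adjoint derivative $Q$ at all but finitely many points. At a nonzero point of norm less than $t'$, the spectrum of $Q$ lies in $[\theta k,k]$ for some $k>0$. There $\ip{Qy}y\ge\ip{Qu_i}{u_i}$, and hence $\ip{Q(y-u_i)}y\ge0$ by the Cauchy-Schwarz inequality. At a point of norm greater than $t'$, the spectrum lies in $[0,1/t']$, and completing the square gives
\[
\ip{Q(y-u_i)}y\ge-\tfrac14\ip{Qu_i}{u_i}\ge-\eta^2/t'.
\]
By integration, the sum in \eqref{vi} is at least $-\eta^2/t'$. Therefore $\|y\|\le\|\zeta\|+\eta^2/(\theta\|y\|)$.

Whether or not $\|y\|>2\eta/\sqrt\theta$, we conclude that $\|y\|\le\|\zeta\|+2\eta/\sqrt\theta$. So $\lip S\le L+5+2/\sqrt\theta$ on $U$. If $a\notin U$ and $b\in H^m$, then
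\[
\|S(b)-S(a)\|=f_a(S(b))\le2v(b)+\eta\le3\eta.
\]
Remark \ref{basic}(d) finishes the proof.\eop

We can now prove \eqref{law}.

\begin{Theorem}\label{main}
Let $H$ be a real Hilbert space of dimension at least two, and let $w_1,\dots,w_m$, $m\ge2$, be positive weights of sum one. The following hold as $\eps\to0$.
\begin{enumerate}[i)]
\item $\Lambda_w(\eps)\le(1+o(1))(2\varphi^5\eps)^{-1/2}$, uniformly in $H$, $m$ and $w$. If $w$ is balanced, then
\[
\eps^{1/2}\Lambda_w(\eps)\to(2\varphi^5)^{-1/2}.
\]
\item If $w$ is fixed and unbalanced, then, with $c(w)$ given by \eqref{c},
\[
\eps^{1/4}\Lambda_w(\eps)\to c(w).
\]
\end{enumerate}
Both limits also hold for $\Lambda_w(\eps;C)$ when $C$ is a line.
\end{Theorem}

\pf The lower bounds follow from \eqref{lam} and Lemma \ref{lower}, whose examples use a line as the constraint.

For i), use Lemma \ref{glue1}, and then Lemma \ref{repair} with $\delta=O(\eps^{1/16})$ and $\theta=\eps^{31/32}$. By \eqref{univ}, for every $C$ we obtain an $(\eps+O(\eps^{33/32}))$-solution mapping with Lipschitz constant at most
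\[
(2\varphi^5\eps)^{-1/2}+O(\eps^{-31/64}).
\]
All constants here are absolute.

For ii), use Lemma \ref{glue2}, and then Lemma \ref{repair} with $\delta=O(\eps^{17/32})$ and $\theta=\eps^{31/64}$. By Theorem \ref{pairs}, for every $C$ we obtain an $(\eps+O(\eps^{65/64}))$-solution mapping with Lipschitz constant at most
\[
\lambda_w(\eps)+O(\eps^{-31/128})=(c(w)+o(1))\,\eps^{-1/4}.
\]

In both cases, fix $\nu\in(0,1)$ and apply this with $\nu\eps$ in place of $\eps$. For small $\eps$ the result is an $\eps$-solution mapping. Let $\eps\to0$ and then $\nu\to1$.\eop

\begin{Corollary}
For a fixed number $m\ge2$ of equal weights, as $\eps\to0$,
\[
\Lambda_w(\eps)\sim\frac1{\sqrt{2\varphi^5\eps}}\quad(m\text{ even}),\qquad
\Lambda_w(\eps)\sim\Big(\frac{(2-\sqrt3)^3(m-1)^2}{6\sqrt3\,\eps}\Big)^{1/4}\quad(m\text{ odd}).
\]
\end{Corollary}

\pf The weights are balanced exactly when $m$ is even. For odd $m$, every splitting has $\alpha=\beta=(m-1)/(2m)$, so $c(w)^2=\frac{m-1}2F(1,1)$. With $d=1-p-q$, the quotient that defines $F(1,1)$ is
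\[
d^2\sqrt{\frac{1+d}{8(1-d)}}\cdot\frac{\sqrt{pq}}{d+pq}.
\]
The last factor is at most $1/(2\sqrt d)$, so the quotient is less than $0.02$ when $d<3-2\sqrt2$. For the other values of $d$ we have $pq\le(1-d)^2/4\le d$, so the last factor is largest at $p=q$. The square of the quotient is then $d^4(1-d)/(2(1+d)^3)$. This is largest at $d=\sqrt3-1$, where it equals $2(2-\sqrt3)^3/(3\sqrt3)>0.02^2$. Hence $F(1,1)^2=2(2-\sqrt3)^3/(3\sqrt3)$.\eop

\begin{Remark}\rm
The lower bounds survive several changes of the setting.
\begin{enumerate}[(a)]
\item For $m\ge3$, nothing is gained by restricting to the non-collinear configurations of \cite{N}. The set $\Delta$ is dense in $H^m$, and a Lipschitz $\eps$-solution mapping on $\Delta$ extends by continuity to one on $H^m$ with the same constant.
\item They apply to a facility whose position may depend on the whole motion of the anchors. If the anchors pass from $a$ to $b$ in \eqref{ex} with speed at most one, the facility has to cover the distance $d$ in time $\eta$.
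\item The line may be replaced by the half-space on which the second coordinate is nonpositive. Projecting a point of this half-space onto $\mathbb Re$ does not increase its distance to any anchor of Lemma \ref{lower}, so the same bounds on its first coordinate hold.
\item For equal weights with $m$ divisible by four, the limit in Theorem \ref{main} i) also holds for $C=H$. In \eqref{ex}, replace $\eta$ by $-\eta$ for half of $I$ and half of $J$. The functions $f_a,f_b$ are unchanged on $\mathbb Re$ and become invariant under the reflection in this line. By convexity, projection onto the line does not increase them, and the lower bound follows as before.
\end{enumerate}
\end{Remark}

\end{document}
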